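\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[hyphens]{url}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Kernel Density Estimation Bias under Necessary and Sufficient Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{KDE Bias under Necessary and Sufficient Assumptions}
\institute{}
\maketitle

\begin{abstract}
The bias of a kernel density estimator on $\R^d$ is usually computed from a Taylor expansion of order $k$. For densities that are smooth only locally, Skorski bounded the remainder assuming bounded $k$-th derivatives, a decaying kernel, and a bandwidth matrix whose $d$ singular values are all comparable. We determine how much of this is needed.
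\begin{enumerate}[(a)]
\item At points where the density has a Taylor expansion, the bias formula is valid for all densities if and only if a single tail condition holds.
\item For densities that are only locally in the Sobolev space $W^{k,p}$, and kernels with a radial majorant of finite $k$-th moment, the number $\ell$ of singular values comparable to the largest one also matters. Given the tail condition, the formula is valid at all Lebesgue points if and only if $kp>d-\ell$ or $k\geqslant d-\ell$. It is valid almost everywhere, uniformly over orientations of the bandwidth, if and only if $(k+1)p>d-\ell+1$ or $k\geqslant d-\ell$.
\end{enumerate}
For example, the classical second-order formula holds almost everywhere for all densities in $W^{2,2}(\R^d)$, with no restriction on the shape of the bandwidth, exactly when $d\leqslant 5$.
\end{abstract}

\section{Introduction}

\subsection{Kernel Density Estimation}

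\paragraph{The estimator and its bias}
Fix an integer $k\geqslant1$. A \emph{kernel} is an integrable function $K:\R^d\to\R$ with $\int K=1$ and $\mu_K(k)=\int|u|^k|K(u)|\dd u<\infty$. It may change sign, so higher-order kernels are included. A \emph{bandwidth} is an invertible $d\times d$ matrix $h$. We write $\|h\|$ for its operator norm, $|h|$ for the modulus of its determinant, and $K_h(y)=|h|^{-1}K(h^{-1}y)$. Given an iid sample $\mathcal D$ from a density $f$, the estimator of Rosenblatt and Parzen~\cite{Ros,Par} and its bias are
\[
\hat f(x)=|\mathcal D|^{-1}\sum_{X\in\mathcal D}K_h(x-X),\qquad
\mathsf{bias}(\hat f(x))=K_h\star f(x)-f(x).
\]
Let $P_xf(y)=\sum_{j=0}^kD^jf(x)(y,\dots,y)/j!$ be the Taylor polynomial at $x$, and let $\rho_x(y)=f(x+y)-P_xf(y)$. Then
\[
\mathsf{bias}(\hat f(x))=\sum_{j=1}^k\frac{(-1)^j}{j!}\int K(u)\,D^jf(x)(hu,\dots,hu)\dd u+R(f,x,h),
\]
where
\begin{equation}\label{eq:R}
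R(f,x,h)=\int K(u)\rho_x(-hu)\dd u .
\end{equation}
The \emph{bias formula} is the statement $R(f,x,h)=o(\|h\|^k)$. The remainder is linear in $f$, and we use it also for functions that are not densities.

\paragraph{Smoothness of the density}
Let $B_r$ be the ball of radius $r$ about the origin, and $B=B_1$. Vectors and tensors carry the Euclidean norm, and $\avg_E$ is the mean over a set $E$. Throughout, $1\leqslant p<\infty$ and $\|f\|_{W^{k,p}}=\sum_{j\leqslant k}\|D^jf\|_p$. The polynomial $P_xf$ makes sense at two kinds of points.

We call $x$ a \emph{Peano point} if $f(x+y)=P(y)+o(|y|^k)$ for a polynomial $P$ of degree at most $k$ with $P(0)=f(x)$. Then $P_xf=P$. Every point of $k$-fold differentiability is a Peano point.

If $f\in W^{k,p}(\Omega)$ with $\Omega$ open, we define $D^jf(x)$ as the limit of the averages of the weak derivative over balls around $x$. We call $x\in\Omega$ a \emph{Lebesgue point} if
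\[
\lim_{r\to0}\int_B|D^jf(x+ry)-D^jf(x)|^p\dd y=0,\qquad j=0,\dots,k.
\]
Almost every point of $\Omega$ is a Lebesgue point. In contrast, a Sobolev density can be unbounded on every open set, and then it has no Peano points.

\paragraph{Kernel decay and bandwidth balance}
Let $\sigma_1\geqslant\dots\geqslant\sigma_d$ be the singular values of $h$. We measure decay and balance by
\[
\tau(h,\delta)=\esssup_{|y|>\delta}|K_h(y)|,\qquad
\beta_m(h)=\frac{\sigma_1^m}{\sigma_1\cdots\sigma_m}\quad(1\leqslant m\leqslant d).
\]
Thus $1=\beta_1\leqslant\dots\leqslant\beta_d=\|h\|^d/|h|$. We fix a sequence of bandwidths with $\|h_n\|\leqslant1$ and $\|h_n\|\to0$. Its \emph{effective rank} $\ell$ is the largest $m$ for which $\beta_m(h_n)$ is bounded. To let the orientation and the constant factor vary as well, put $\mathcal H_n=\{tUh_n:\ 1\leqslant t\leqslant2,\ U\in O(d)\}$. The normalized remainders are
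\[
R_n(f,x)=\frac{|R(f,x,h_n)|}{\|h_n\|^k},\qquad
R_n^*(f,x)=\sup_{h\in\mathcal H_n}\frac{|R(f,x,h)|}{\|h\|^k},
\]
with the value $\infty$ when \eqref{eq:R} does not converge absolutely.

We call $K$ \emph{dominated} if $|K(u)|\leqslant\psi(|u|)$ for a bounded nonincreasing $\psi$ with $\int|u|^k\psi(|u|)\dd u<\infty$. Every bounded kernel that is $O(|u|^{-d-k-\eps})$ for some $\eps>0$ is dominated.

\subsection{Contribution of this paper}

Our starting point is the general bias bound of Skorski~\cite[Theorem~2 and Corollary~1]{Sko}. It requires $D^kf$ to be bounded near $x$, and the bias formula is deduced from it under a decay assumption on $K$ and the balance assumption $\beta_d(h)=O(1)$, that is, $\ell=d$. The other results closest to ours are the following.
\begin{itemize}
\item Standard treatments restrict the bandwidth or the support of the kernel, or impose global conditions on the derivatives of $f$~\cite{Cac,WJ,CD}. Kabgani and Lotfian~\cite{KL} allow weak second derivatives, but their bandwidth is scalar and their pointwise bounds need a Lipschitz gradient.
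\item Calder\'on and Zygmund~\cite{CZ} proved that Sobolev functions have Taylor expansions almost everywhere in the mean over balls, which corresponds to $\ell=d$. These expansions also hold in the Sobolev norm, see~\cite{GHU}.
\item Necessary conditions for plain convergence $K_h\star f(x)\to f(x)$ are classical. For scalar bandwidths and $K\geqslant0$, convergence at Lebesgue points forces an integrable radial majorant~\cite{CS}. Domination is the order $k$ version of this property.
\item Aimar, Forzani and Naibo~\cite{AFN} and Murcko~\cite{Mur} studied plain convergence of averages of Besov functions over eccentric rectangles. The idea of trading smoothness against Nikodym-type maximal bounds is in~\cite{Mur}.
\end{itemize}

We give necessary and sufficient conditions for the bias formula. They are
\begin{align*}
&(\mathrm T) && \tau(h_n,\delta)=O(\|h_n\|^k)\ \text{ as $n\to\infty$, for every }\delta>0,\\
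&(\mathrm L_m) && kp>d-m\quad\text{or}\quad k\geqslant d-m,\\
&(\mathrm{AE}_m) && (k+1)p>d-m+1\quad\text{or}\quad k\geqslant d-m.
\end{align*}
The alternative $k\geqslant d-m$ matters only when $p=1$. Condition $(\mathrm L_m)$ implies $(\mathrm{AE}_m)$, and the two coincide when $p=1$. Corollary~\ref{cor:exact} establishes the following equivalences.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
The bias formula holds & Kernel & If and only if\\
\hline
at all Peano points & any & $(\mathrm T)$\\
at all Lebesgue points & dominated & $(\mathrm T)$ and $(\mathrm L_\ell)$\\
a.e., uniformly over $\mathcal H_n$ & dominated & $(\mathrm T)$ and $(\mathrm{AE}_\ell)$\\
\hline
\end{tabular}
\end{center}
The first line settles the setting of~\cite{Sko}, and its proof is elementary. The last line is the main result. It rests on a maximal inequality over all bandwidth matrices in which $\|h\|^d/|h|$ is replaced by $\beta_m(h)$, and on a counterexample that works for every bounded kernel, including at the endpoint.

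Besides standard real analysis, we use one published result, the mixed norm inequality of Christ, Duoandikoetxea and Rubio de Francia~\cite{CDR}. We apply it on random slices of dimension $d-m+1$. This number appears as the conjectured critical exponent for maximal averages over $m$-dimensional plates in the work of Di Plinio and Parissis~\cite{DP}. A reduction from $m$-planes to lines in this dimension, for Lipschitz fields of planes, is given in~\cite[Proposition~17.1]{Zyg}.

\section{Results}

\subsection{Necessary decay and necessary effective rank}

When one of the conditions fails, the remainder is not even $O(\|h\|^k)$. The lower bound in~\cite[Theorem~1]{Sko} concerns a specially built kernel, whereas here the kernel and the bandwidths are given.

\begin{theorem}[Lower bounds on the remainder]\label{thm:lower}
\begin{enumerate}[(a)]
\item If $(\mathrm T)$ fails for some $\delta$, there is a density $f$ vanishing on $B_\delta$ such that $\limsup_nR_n(f,0)=\infty$. If $K$ is bounded, there is also a density vanishing on $B_\delta$ such that $\limsup_nR^*_n(f,x)=\infty$ for almost every $x\in B_{\delta/2}$.
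\item If $K$ is bounded and $(\mathrm L_\ell)$ fails, there is a density $f\in W^{k,p}(\R^d)$ with a Lebesgue point at $0$ such that $\limsup_nR_n(f,0)=\infty$.
\item If $K$ is bounded and $(\mathrm{AE}_\ell)$ fails, there is a density $f\in W^{k,p}(\R^d)$ such that $\limsup_nR_n^*(f,x)=\infty$ for almost every $x\in\R^d$.
\end{enumerate}
\end{theorem}

The densities are sums of small bumps. The first lemma is the usual logarithmic construction from capacity theory, and the second is a gliding hump argument.

\begin{lemma}[Small bumps]\label{lem:bump}
Let $a\in\{0,1\}$, $(k+a)p\leqslant N$ and $k+a<N$. There are radial functions $0\leqslant\zeta_L\in C_c^\infty(\R^N)$, supported in $B_{2^{-L}}$, with $\|\zeta_L\|_{W^{k,p}}\to0$ as $L\to\infty$, such that $\zeta_L(0)=1$ if $a=0$ and $\int_\R\zeta_L(te_1)\dd t=1$ if $a=1$.
\end{lemma}
\begin{proof}
Take a smooth radial $\eta\geqslant0$ that is supported in $B$, is constant on $B_{1/2}$ and has the required normalization. The function
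\[
\zeta_L(z)=\frac1L\sum_{i=L+1}^{2L}2^{ia}\eta(2^iz)
\]
has the same normalization. The $k$-th derivatives of its terms live on disjoint annuli, so
\[
\|D^k\zeta_L\|_p^p=\|D^k\eta\|_p^p\,L^{-p}\sum_{i=L+1}^{2L}2^{i((k+a)p-N)}.
\]
This tends to zero if $(k+a)p<N$. If $(k+a)p=N$, then $p>1$ and the expression is $O(L^{1-p})$. Poincar\'e's inequality controls the lower derivatives. \qed
\end{proof}

\begin{lemma}[Superposition]\label{lem:hump}
Let $K$ be bounded and $\Omega$ open. Suppose that for each $\eps\in(0,1)$ we are given an index $n(\eps)\geqslant1/\eps$ and a function $0\leqslant g_\eps\in C_c^\infty(\R^d)$ with
\begin{equation}\label{eq:small}
\|g_\eps\|_{L^1(\R^d)}+\|g_\eps\|_{W^{k,p}(\Omega)}\leqslant\eps .
\end{equation}
Then there are $\eps_j\leqslant2^{-j}$ such that $f=\sum_jg_{\eps_j}$ satisfies
\begin{equation}\label{eq:hump}
R^*_{n(\eps_j)}(f-g_{\eps_j},x)\leqslant\frac1{2\eps_j}\quad\text{for all large }j
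\end{equation}
at almost every $x\in\Omega$, and at every Lebesgue point where $P_xf$ and all $P_xg_\eps$ vanish. If moreover
\begin{equation}\label{eq:large}
\vol\{x\in\Omega\cap B_{1/\eps}:\ R^*_{n(\eps)}(g_\eps,x)<1/\eps\}\leqslant\eps\quad\text{for all }\eps,
\end{equation}
then $\limsup_nR_n^*(f,x)=\infty$ almost everywhere in $\Omega$.
\end{lemma}
\begin{proof}
Write $n_j=n(\eps_j)$, $G_j=\sum_{i<j}g_{\eps_i}$ and $f_j=\sum_{i>j}g_{\eps_i}$. Choose $\eps_j\leqslant 2^{-j}$ recursively, so small that
\[
2\mu_K(k)\|D^kG_j\|_\infty\leqslant\frac1{4\eps_j},\qquad
\eps_j\leqslant2^{-j}|h_{n_i}|\,\|h_{n_i}\|^k\quad(i<j).
\]
By Taylor's theorem, the first inequality gives $R^*_{n_j}(G_j,x)\leqslant1/(4\eps_j)$ for all $x$. The second gives
\[
\|f_j\|_{L^1(\R^d)}+\|f_j\|_{W^{k,p}(\Omega)}\leqslant2^{-j}|h_{n_j}|\,\|h_{n_j}\|^k .
\]
Hence $|K_h\star f_j|\leqslant2^{-j}\|K\|_\infty\|h\|^k$ for $h\in\mathcal H_{n_j}$. Also $\sum_j\|h_{n_j}\|^{-k}\sum_{i\leqslant k}|D^if_j|$ lies in $L^p(\Omega)$, so for almost every $x\in\Omega$ the coefficients of $P_xf_j$ are $o(\|h_{n_j}\|^k)$. At such points, and at points where all $P_xf_j$ vanish, $R^*_{n_j}(f_j,x)\to0$. This proves \eqref{eq:hump}. The last claim follows from \eqref{eq:hump}, \eqref{eq:large} and the Borel--Cantelli lemma. \qed
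\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
By linearity it is enough to find a nonnegative integrable $f$ with the stated properties and then divide it by its integral.

\smallskip\noindent\emph{Part (a).}
Let $X=L^1(\{|y|>\delta\})$, with functions extended by zero. Suppose first that $\tau(h_n,\delta)=\infty$ for infinitely many $n$. For each such $n$ there is a density $g_n\in X$ with $|K_{h_n}|\star g_n(0)=\infty$, and a mixture of the $g_n$ with positive weights works. Otherwise, for large $n$ the map $g\mapsto\|h_n\|^{-k}K_{h_n}\star g(0)$ is a bounded functional on $X$ of norm $\tau(h_n,\delta)/\|h_n\|^k$. By the uniform boundedness principle, these functionals are unbounded on some $g\in X$, and hence on its positive or negative part.

Now let $K$ be bounded, $\Omega=B_{\delta/2}$ and $\eps\in(0,1)$. Choose $n=n(\eps)\geqslant1/\eps$ and a point $y_0$ in the Lebesgue set of $K_{h_n}$ such that
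\[
|y_0|>\delta,\qquad |K_{h_n}(y_0)|>2^{d+k}\eps^{-2}\|h_n\|^k .
\]
Fix $z_0$ with $|z_0|=\frac32|y_0|$. Put $g_\eps=\eps\,\eta_s(\cdot-z_0)$, where $\eta_s$ is a standard radial mollifier of radius $s<\delta/2$. This function vanishes on $B_\delta$ and satisfies \eqref{eq:small}. For each $x\in\Omega$ we can write $x-z_0=tUy_0$ with $t\in[1,2]$ and $U\in O(d)$, and then
\[
R(g_\eps,x,tUh_n)=\eps\,t^{-d}\,(K_{h_n}\star\eta_{s/t})(y_0).
\]
As $s\to0$, the convolution tends to $K_{h_n}(y_0)$ uniformly in $t$. So for small $s$ we have $R_n^*(g_\eps,x)\geqslant1/\eps$ on all of $\Omega$, and Lemma~\ref{lem:hump} applies.

\smallskip\noindent\emph{The limiting kernel.}
In parts (b) and (c) we have $\ell<d$, and we take $\Omega=\R^d$. Since $\beta_\ell(h_n)$ is bounded and $\beta_{\ell+1}(h_n)$ is not, the matrices $A_n=h_n/\|h_n\|$ converge along a subsequence to a matrix $A$ of rank $\ell$. All indices $n$ below belong to this subsequence. Write $-A=J_0\Lambda$, where $\Lambda:\R^d\to\R^\ell$ is onto and $J_0:\R^\ell\to\R^d$ is a linear isometry. The image of $K(u)\dd u$ under $\Lambda$ has a density $\kappa\in L^1(\R^\ell)$ with $\int\kappa=1$. Any $\varphi\in C_c^\infty(\R^d)$ is Lipschitz, so
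\begin{equation}\label{eq:limit}
\int K(u)\varphi(z-UA_nu)\dd u\ \longrightarrow\ \int_{\R^\ell}\kappa(s)\varphi(z+UJ_0s)\dd s
\end{equation}
uniformly in $z\in\R^d$ and $U\in O(d)$. Every linear isometry $\R^\ell\to\R^d$ has the form $UJ_0$.

\smallskip\noindent\emph{Part (b).}
Use orthonormal coordinates $y=(y',y'')\in\R^\ell\times\R^{d-\ell}$ in which $J_0s=(s,0)$. Given $\eps$, choose $0\leqslant\xi\in C_c^\infty(\R^\ell\setminus\{0\})$ with $|\int\kappa\xi|=2/\eps$. Since $(\mathrm L_\ell)$ fails, Lemma~\ref{lem:bump} applies with $a=0$ and $N=d-\ell$. Put
\[
\varphi_L(y)=\xi(y')\zeta_L(y''),\qquad g_\eps(y)=r^k\varphi_L(y/r),\qquad r=\|h_n\|\leqslant1.
\]
The functions $\varphi_L$ vanish on a ball $B_b$ independent of $L$, and they tend to zero in $L^1$ and in $W^{k,p}$. For $j\leqslant k$ and $t>0$ we have
\[
\|(D^jg_\eps)(t\,\cdot)\|_{L^p(B)}\leqslant b^{-d/p}\|D^j\varphi_L\|_p,
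\]
and the left side is zero for $t<br$. Fix $L$ so large that these bounds are at most $\eps$ and \eqref{eq:small} holds for all $r\leqslant1$. By \eqref{eq:limit} with $z=0$ and $U$ the identity, we can then choose $n=n(\eps)\geqslant1/\eps$ with $R_n(g_\eps,0)\geqslant1/\eps$.

Let $f$ be given by Lemma~\ref{lem:hump}. Dominated convergence for series shows that $\|(D^jf)(t\,\cdot)\|_{L^p(B)}\to0$ as $t\to0$. So $0$ is a Lebesgue point and $P_0f=0$. By \eqref{eq:hump}, $R_{n(\eps_j)}(f,0)\geqslant1/(2\eps_j)$ for large $j$.

\smallskip\noindent\emph{Part (c), one bump.}
Now write $y=(y',y'')\in\R^{\ell-1}\times\R^N$ with $N=d-\ell+1$, and $s=(s',t)\in\R^{\ell-1}\times\R$. Composing $J_0$ and $\Lambda$ with a reflection if necessary, we may assume $\int_{t>0}\kappa\neq0$. Fix a smooth probability density $\xi$ supported in the unit ball of $\R^{\ell-1}$. (If $\ell=1$, the variables $y',s'$ are absent and $\xi=1$.) Since $(\mathrm{AE}_\ell)$ fails, Lemma~\ref{lem:bump} applies with $a=1$. Put
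\[
\varphi_L(y)=\xi(y')\zeta_L(y''),\qquad F(z',t)=\int\xi(z'+s')\kappa(s',t)\dd s'.
\]
Then $\varphi_L$ is supported in $B_2$ and tends to zero in $W^{k,p}$. Also $F\in L^1(\R^\ell)$ and $\int_{t>0}F\ne0$.

For $z''\neq0$ choose $U_z\in O(d)$ with $U_zJ_0s=(s',-tz''/|z''|)$. In other words, we turn the limiting $\ell$-plane through $z$ so that it contains the subspace $\{y''=0\}$. For $\varphi=\varphi_L$ and $U=U_z$, the right side of \eqref{eq:limit} equals
\[
H_L(z)=\int_\R F(z',t)\,\zeta_L\big((|z''|-t)e_1\big)\dd t .
\]
The functions $t\mapsto\zeta_L(te_1)$ form an approximate identity on $\R$. Using polar coordinates in $z''$, we see that $H_L\to H$ in $L^1_{\mathrm{loc}}(\R^d)$, where $H(z)=F(z',|z''|)$. As $H$ is not zero almost everywhere, the set $\{|H|>3c\}$ has positive measure for some $c>0$.

Given $\eps$, put $V_\eps=\vol B_{1/\eps+\sqrt d}$ and $\gamma=\eps/(3V_\eps)$. By the density theorem there is a closed axis-parallel cube $Q$ of side $b\leqslant1$, disjoint from $\{z''=0\}$, in which $\{|H|>3c\}$ has relative measure at least $1-\gamma$. For all large $L$, the function $\varphi_L$ vanishes near $Q$, and the set $Q_L=\{z\in Q:|H_L(z)|>2c\}$ has relative measure at least $1-2\gamma$.

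\smallskip\noindent\emph{Part (c), many bumps.}
Let $r=\|h_n\|$, and let $I$ be the set of $v\in b\mathbb Z^d$ for which the cube $r(Q+v)$ meets $B_{1/\eps}$. These cubes cover $B_{1/\eps}$ and have total volume at most $V_\eps$. Since $K$ may change sign, the contributions of different bumps may cancel. To prevent this we take independent weights $\alpha_v$, uniform on $[0,1]$, and put
\[
g_\eps(y)=\lambda\sum_{v\in I}\alpha_v\,r^k\varphi_L(y/r-v),\qquad\lambda=\frac2{c\gamma\eps}.
\]
The overlap of the supports is bounded in terms of $b$ and $d$, and $r^d\,\#I\leqslant V_\eps b^{-d}$. Hence the left side of \eqref{eq:small} is at most $C\|\varphi_L\|_{W^{k,p}}$, with $C$ independent of $L$, of $r\leqslant 1$ and of the weights. Fix $L$ so large that \eqref{eq:small} and the conclusions of the previous paragraph hold. Then fix $n=n(\eps)\geqslant1/\eps$ so large that the two sides of \eqref{eq:limit} differ by less than $c$ for $\varphi=\varphi_L$.

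Let $x=r(z+v)$ with $v\in I$ and $z\in Q_L$. The bump with index $v$ vanishes near $x$. So, with the other weights fixed, $r^{-k}R(g_\eps,x,U_zh_n)$ is an affine function of $\alpha_v$ with slope
\[
\lambda\int K(u)\varphi_L(z-U_zA_nu)\dd u .
\]
This slope has modulus greater than $\lambda c$. Therefore
\[
\Pr\big[R_n^*(g_\eps,x)<1/\eps\big]\leqslant\frac{2}{\eps\lambda c}=\gamma .
\]
By Fubini's theorem, the expected volume in \eqref{eq:large} is at most $(2\gamma+\gamma)V_\eps=\eps$. Some choice of weights therefore satisfies \eqref{eq:large}, and Lemma~\ref{lem:hump} finishes the proof. \qed
\end{proof}

\begin{remark}[One deterministic sequence suffices]
In part (c), $R(g_\eps,x,Uh_n)$ is uniformly continuous in $(x,U)$. So finitely many rotations already give the lower bound $3/(4\eps)$ outside the exceptional set. List the corresponding matrices $Uh_{n(\eps_j)}$ for $j=1,2,\dots$. This is one bandwidth sequence, independent of $x$, along which $|R(f,x,h)|/\|h\|^k$ is unbounded at almost every $x$.
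\end{remark}

\subsection{KDE bias under arbitrary bandwidths}

We now prove the matching upper bounds. Part (a) below handles Peano points and the mass of $f$ far from $x$. Part (b) handles Sobolev smoothness.

\begin{theorem}[General bias bounds]\label{thm:main}
\begin{enumerate}[(a)]
\item Let $K$ be any kernel, let $f$ be integrable with Taylor polynomial $P_xf$, and put $\omega(s)=\sup_{0<|y|\leqslant s}|\rho_x(y)|/|y|^k$. For every bandwidth $h$ and all $\delta>0$, $\lambda\geqslant0$,
\begin{align*}
|R(f,x,h)|\leqslant{}&\int_{|hu|\leqslant\delta}|K(u)|\,|hu|^k\omega(|hu|)\dd u\\
&+\int_{|hu|>\delta}|K(u)|\big(\lambda+|P_xf(-hu)|\big)\dd u+\tau(h,\delta)\int(|f|-\lambda)_+ .
\end{align*}
\item Let $K$ be dominated, let $f\in W^{k,p}(\R^d)$, and let $1\leqslant m\leqslant d$ satisfy $(\mathrm{AE}_m)$. There is a function $\Phi(x,r)$ such that, at every Lebesgue point and for every bandwidth,
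\[
|R(f,x,h)|\leqslant\beta_m(h)\,\|h\|^k\,\Phi(x,\|h\|),
\]
and $\Phi(x,r)\to0$ as $r\to0$ for almost every $x$. Under $(\mathrm L_m)$ this convergence holds at every Lebesgue point. If $p>1$, then
\[
\Big\|\sup_{r>0}\Phi(\cdot,r)\Big\|_p\leqslant C\|D^kf\|_p,\qquad C=C(d,k,p,\psi).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact conditions for the bias formula]\label{cor:exact}
Let $(h_n)$ have effective rank $\ell$. In (ii) and (iii) assume that $K$ is dominated.
\begin{enumerate}[(i)]
\item $R_n(f,x)\to0$ for every density $f$ and every Peano point $x$ of $f$, if and only if $(\mathrm T)$ holds.
\item $R_n(f,x)\to0$ for every open $\Omega$, every density with $f|_\Omega\in W^{k,p}(\Omega)$ and every Lebesgue point $x\in\Omega$, if and only if $(\mathrm T)$ and $(\mathrm L_\ell)$ hold.
\item $R_n^*(f,x)\to0$ almost everywhere in $\Omega$, for every open $\Omega$ and every density with $f|_\Omega\in W^{k,p}(\Omega)$, if and only if $(\mathrm T)$ and $(\mathrm{AE}_\ell)$ hold.
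\end{enumerate}
\end{corollary}

The necessity in (iii) uses the freedom to rotate and rescale. For almost everywhere convergence along the single sequence $(h_n)$, we claim only that these conditions are sufficient.

\begin{remark}[How much balance is needed]
Take $k=p=2$, the usual setting of square integrable curvature, and assume $(\mathrm T)$. The bias formula holds at all Lebesgue points exactly when $\ell\geqslant d-3$. It holds almost everywhere, in the sense of (iii), exactly when $\ell\geqslant d-4$. In particular, for $d\leqslant5$ the ratios of the singular values are unrestricted.
\end{remark}

\begin{remark}[How much decay is needed]\label{rem:decay}
Condition $(\mathrm T)$ always holds for compactly supported kernels. For the Gaussian kernel, $\tau(h,\delta)=(2\pi)^{-d/2}|h|^{-1}\exp(-\delta^2/(2\|h\|^2))$. Taking logarithms, $(\mathrm T)$ is equivalent to $\|h_n\|^2\log(1/|h_n|)\to0$.

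For polynomial tails, let $\nu\geqslant d\geqslant2$. Then $(\mathrm T)$ holds for all sequences with $\|h_n\|^\nu=O(|h_n|)$ if and only if $K(u)=O(|u|^{-\nu-k})$ at infinity, outside a null set. Sufficiency follows from $|h^{-1}y|\geqslant|y|/\|h\|$. Conversely, suppose $|u_n|^{\nu+k}|K(u_n)|\to\infty$ along points $u_n\to\infty$ of the Lebesgue set of $K$. Let $h_n$ act as $r_n=2/|u_n|$ along $u_n$ and as $r_n^{(\nu-1)/(d-1)}$ on $u_n^\perp$. Then $|h_n|=\|h_n\|^\nu$ and $\tau(h_n,1)/\|h_n\|^k\geqslant r_n^{-\nu-k}|K(u_n)|\to\infty$.
\end{remark}

\begin{remark}[Comparison with the earlier bound]
Suppose $D^kf$ is bounded on the closed ball of radius $\delta$ around $x$, and take $\lambda=0$ in Theorem~\ref{thm:main}(a). For a density $f$, the first and third terms are at most
\[
\frac2{k!}\mu_K(k)\|h\|^k\sup_{|y|\leqslant\delta}|D^kf(x+y)|
\qquad\text{and}\qquad
|h|^{-1}\sup_{|u|>\delta/\|h\|}|K(u)| .
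\]
Up to constants, these are the two terms obtained in the proof of~\cite[Theorem~2]{Sko}; the statement printed there normalizes them differently. Our middle term accounts for the tail of the Taylor polynomial and is always $o(\|h\|^k)$. The free level $\lambda$ is what permits $O$ rather than $o$ in $(\mathrm T)$. By Remark~\ref{rem:decay}, the exact decay for balanced bandwidths is $O(|u|^{-d-k})$. So the decay $o(|u|^{-d})$ stated in~\cite[Corollary~1]{Sko} is not sufficient, as a kernel with thin spikes of height $|u|^{-d-1/2}$ shows.
\end{remark}

The proof of Theorem~\ref{thm:main}(b) passes from segments to ellipsoids, and then to kernels. For a unit vector $\theta$ let
\[
M_\theta G(x)=\sup_{r>0}\frac1r\int_0^r|G(x+t\theta)|\dd t .
\]
We quote the following result; see also the survey~\cite{Duo}.

\begin{lemma}[Mixed norm inequality~\cite{CDR}]\label{lem:cdr}
Let $N\geqslant2$, $1<p_0<(N+1)/2$ and $1\leqslant q<p_0(N-1)/(N-p_0)$. Then the sublinear operator
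\[
T_qG(x)=\Big(\int_{S^{N-1}}(M_\theta G(x))^q\dd\theta\Big)^{1/q}
\]
is bounded on $L^{p_0}(\R^N)$.
\end{lemma}

For a smooth function $g$ with Taylor remainder $\rho_x$, put
\[
Sg(x,\theta)=\sup_{r>0}r^{-k}\int_0^1|\rho_x(tr\theta)|\dd t .
\]
Sobolev embedding on the sphere turns the $L^q$ norm over directions into a supremum. Because $k\geqslant1$, the range of $p_0$ in Lemma~\ref{lem:cdr} is wide enough to reach the sharp exponent.

\begin{lemma}[Remainder along all segments]\label{lem:seg}
Let $N\geqslant1$, $p>1$ and $(k+1)p>N$. For $g\in C_c^\infty(\R^N)$,
\[
\Big\|\sup_{\theta\in S^{N-1}}Sg(\cdot,\theta)\Big\|_p\leqslant C(N,k,p)\,\|D^kg\|_p .
\]
\end{lemma}
\begin{proof}
Let $G=|D^kg|$. By continuity $G(x)\leqslant M_\theta G(x)$, so
\[
\int_0^s|D^k\rho_x(t\theta)|\dd t\leqslant2sM_\theta G(x).
\]
The lower derivatives of $\rho_x$ vanish at $0$. Repeated integration therefore gives $|D^j\rho_x(s\theta)|\leqslant2s^{k-j}M_\theta G(x)$ for $j<k$. Fix $x$ and $r$, and let $w(y)=r^{-k}\rho_x(ry)$. We obtain
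\begin{equation}\label{eq:ray}
\int_0^1|D^jw(t\theta)|\dd t\leqslant2M_\theta G(x),\qquad j=0,\dots,k .
\end{equation}
For $N=1$, the case $j=0$ and the Hardy--Littlewood theorem prove the lemma.

Let $N\geqslant2$. Since $N/(k+1)\leqslant N/2$, we can choose $p_0\leqslant p$ with
\[
\max\{1,N/(k+1)\}<p_0<(N+1)/2 .
\]
Then $p_0(N-1)/(N-p_0)$ exceeds both $1$ and $(N-1)/k$. So Lemma~\ref{lem:cdr} applies for some $q>1$ with $kq>N-1$. The operator $T_q$ is also bounded on $L^\infty$, hence on $L^p$ by Marcinkiewicz interpolation.

Fix a unit vector $\theta_0$, and define the smooth function
\[
F(y)=\int_0^1\operatorname{sign}\big(w(t\theta_0)\big)\,w(ty)\dd t .
\]
By \eqref{eq:ray}, $|D^jF(\theta)|\leqslant2M_\theta G(x)$ for all unit $\theta$ and $j\leqslant k$. So the restriction of $F$ to the sphere has $W^{k,q}(S^{N-1})$ norm at most $C\,T_qG(x)$. As $kq>N-1$, Sobolev embedding gives
\[
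\int_0^1|w(t\theta_0)|\dd t=F(\theta_0)\leqslant C\,T_qG(x).
\]
The right side does not depend on $r$ or $\theta_0$. Take the supremum over both, and then the $L^p$ norm. \qed
\end{proof}

Let $\mathcal E_m$ be the family of nondegenerate ellipsoids centered at $0$ whose $m$ longest semi-axes equal $1$. In coordinates $y=(y',y'')\in\R^m\times\R^{d-m}$ along the axes of $E\in\mathcal E_m$, we have
\begin{equation}\label{eq:cyl}
E\subset B'\times E'',\qquad \vol(B'\times E'')\leqslant C_d\vol E .
\end{equation}
Here $B'$ and $B''$ denote the unit balls of the two factors, and $E''\subset B''$ is the projection of $E$. The next lemma bounds the averages over all these ellipsoids by one quantity.

\begin{lemma}[Random slices]\label{lem:slice}
Let $V$ be a uniformly random subspace of $\R^d$ of dimension $d-m+1$. Let $\phi\geqslant0$ be lower semicontinuous and homogeneous of degree $0$ on $\R^d\setminus\{0\}$, and put $\phi^*(V)=\sup_{V\setminus\{0\}}\phi$. Then
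\[
\avg_E\phi\leqslant C_d\,\mathbb E\,\phi^*(V)\qquad\text{for every }E\in\mathcal E_m .
\]
\end{lemma}
\begin{proof}
If $m=1$, then $V=\R^d$. If $m=d$, then $E=B$ and $V$ is a random line. Both cases are immediate, so let $1<m<d$. Use the coordinates of \eqref{eq:cyl}, and let $O(m)$ act on $y'$. Fix $y\in E$ with $y',y''\neq0$. Let $\Gamma$ be its orbit, and let $\bar\phi(y)$ be the mean of $\phi$ over $\Gamma$.

We first show that
\begin{equation}\label{eq:hit}
\Pr[V\cap\Gamma\neq\emptyset]\geqslant|y'|^{m-1}.
\end{equation}
Let $e=(0,y''/|y''|)$ and $Z=\R^m\oplus\R e$. The orbit consists of the vectors in $Z$ of length $|y|$ that make the angle $\vartheta\in(0,\pi/2)$ with $e$, where $\sin\vartheta=|y'|/|y|\geqslant|y'|$. Almost surely $V\cap Z$ is two-dimensional, and by invariance it is a uniformly random plane in the $(m+1)$-dimensional space $Z$. This plane meets $\Gamma$ whenever its distance from $e$ is at most $\sin\vartheta$. The distance is distributed as the length of the projection to $\R^{m-1}$ of a uniform unit vector in $\R^{m+1}$. That projection is uniform on the unit ball, so the probability is $(\sin\vartheta)^{m-1}$. This proves \eqref{eq:hit}.

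If $V$ contains a point $z\in\Gamma$, then $\phi^*(UV)\geqslant\phi(Uz)$ for all $U\in O(m)$. Averaging over the Haar probability measure gives $\int\phi^*(UV)\dd U\geqslant\bar\phi(y)$. Since $UV$ has the same law as $V$, \eqref{eq:hit} yields
\[
\mathbb E\,\phi^*(V)\geqslant|y'|^{m-1}\bar\phi(y).
\]
Finally, $E$ is invariant under $O(m)$, so by \eqref{eq:cyl}
\[
\avg_E\phi=\avg_E\bar\phi\leqslant C_d\,\mathbb E\,\phi^*(V)\cdot\avg_{y'\in B'}|y'|^{1-m}.
\]
The last average equals $m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For part (a) we split \eqref{eq:R} at $|hu|=\delta$, as in~\cite{Par,Sko}. On the inner region use the definition of $\omega$. On the outer region use
\[
|\rho_x(-hu)|\leqslant\lambda+|P_xf(-hu)|+(|f(x-hu)|-\lambda)_+ ,
\]
and substitute $y=hu$ in the last term. We prove part (b) in three steps.

\smallskip\noindent\emph{Step 1: from kernels to ellipsoids.}
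At Lebesgue points define
\[
\mathcal Mf(x,r)=\sup_{E\in\mathcal E_m}\ \avg_{y\in E}\frac{|\rho_x(ry)|}{r^k},\qquad
\mathcal M^*f(x)=\sup_{r>0}\mathcal Mf(x,r).
\]
The averages are continuous in $r$ and $E$. So both suprema can be taken over countable sets, and they are measurable.

Put $c_0=\psi(0)\vol B$ and $c_j=\psi(2^{j-1})\vol B_{2^j}$ for $j\geqslant1$. Since $K$ is dominated,
\[
|K|\leqslant\sum_{j\geqslant0}c_j\frac{\mathbf 1_{B_{2^j}}}{\vol B_{2^j}},\qquad\sum_{j\geqslant0}c_j2^{jk}<\infty .
\]
Stretch the $m$ longest semi-axes of the ellipsoid $hB$ to length $\|h\|$. This multiplies its volume by $\beta_m(h)$ and produces $\|h\|E$ for some $E\in\mathcal E_m$. Therefore
\[
|R(f,x,h)|\leqslant\sum_jc_j\avg_{2^jhB}|\rho_x|\leqslant\beta_m(h)\|h\|^k\,\Phi(x,\|h\|),
\]
where $\Phi(x,r)=\sum_jc_j2^{jk}\mathcal Mf(x,2^jr)$. Clearly $\Phi(x,r)\leqslant C\mathcal M^*f(x)$. By dominated convergence, $\Phi(x,r)\to0$ at every $x$ where
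\begin{equation}\label{eq:goal}
\mathcal M^*f(x)<\infty\qquad\text{and}\qquad\lim_{r\to0}\mathcal Mf(x,r)=0 .
\end{equation}
We show that \eqref{eq:goal} holds at every Lebesgue point under $(\mathrm L_m)$. This includes all cases with $p=1$. For $p>1$ we then prove that $\|\mathcal M^*f\|_p\leqslant C\|D^kf\|_p$ and that \eqref{eq:goal} holds almost everywhere.

\smallskip\noindent\emph{Step 2: every Lebesgue point under $(\mathrm L_m)$.}
Under this condition $W^{k,p}(B'')$ embeds in $L^\infty(B'')$. (At the endpoint, this is the embedding of $W^{N,1}$ in $L^\infty$ in dimension $N$. For $m=d$ no embedding is needed.) By \eqref{eq:cyl}, Fubini's theorem and H\"older's inequality, every $w\in W^{k,p}(B_2)$ and $E\in\mathcal E_m$ satisfy
\begin{equation}\label{eq:trace}
\avg_E|w|\leqslant C\int_{B'}\|w(y',\cdot)\|_{L^\infty(B'')}\dd y'\leqslant C\|w\|_{W^{k,p}(B_2)} .
\end{equation}

It remains to bound the rescaled remainder in the Sobolev norm. This is known (see~\cite{GHU}), and we include the short argument. Let $x$ be a Lebesgue point, and put
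\[
a_j(r)=\sup_{0<s\leqslant r}\|(D^j\rho_x)(s\,\cdot)\|_{L^p(B)} .
\]
Then $a_j(r)\to0$ as $r\to0$, for each $j\leqslant k$. Moreover $a_k$ is bounded, because $D^kf\in L^p(\R^d)$. For $v\in W^{1,p}_{\mathrm{loc}}$ and $0<\eps<1$,
\[
\|v(s\,\cdot)-v(\eps s\,\cdot)\|_{L^p(B)}\leqslant s\int_\eps^1\|(Dv)(ts\,\cdot)\|_{L^p(B)}\dd t .
\]
For smooth $v$ this follows by integrating along rays and using Minkowski's inequality, and in general by approximation. Taking $v=D^j\rho_x$ and letting $\eps\to0$ gives $a_j(r)\leqslant ra_{j+1}(r)$ for $j<k$. Hence $a_j(r)\leqslant r^{k-j}a_k(r)$. Now \eqref{eq:trace} with $w=r^{-k}\rho_x(r\,\cdot)$ gives $\mathcal Mf(x,r)\leqslant Ca_k(2r)$, which proves \eqref{eq:goal}.

\smallskip\noindent\emph{Step 3: the maximal inequality.}
Let $p>1$ and $N=d-m+1$. Either alternative in $(\mathrm{AE}_m)$ gives $(k+1)p>N$. First take $g\in C_c^\infty(\R^d)$, with remainder $\rho_x$, and put $\phi_x(y)=Sg(x,y/|y|)$. This is a supremum of continuous functions, so it is lower semicontinuous in $(x,y)$. Let $b(\theta)\leqslant1$ be the radius of $E\in\mathcal E_m$ in direction $\theta$. In polar coordinates,
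\begin{align*}
\int_E\frac{|\rho_x(ry)|}{r^k}\dd y
&=\int_{S^{d-1}}b(\theta)^d\int_0^1\frac{|\rho_x(t\,rb(\theta)\theta)|}{r^k}\,t^{d-1}\dd t\dd\theta\\
&\leqslant\int_{S^{d-1}}b(\theta)^d\phi_x(\theta)\dd\theta=d\int_E\phi_x .
\end{align*}
By Lemma~\ref{lem:slice},
\begin{equation}\label{eq:dom}
\mathcal M^*g(x)\leqslant C\,\mathbb E\,\phi_x^*(V).
\end{equation}

Fix $V$. The restriction of $\rho_x$ to $V$ is the Taylor remainder at $x$ of the restriction of $g$ to $x+V$. So Lemma~\ref{lem:seg} applies on each translate of $V$. Integrating its $p$-th power over $V^\perp$ gives
\[
\int_{\R^d}\phi_x^*(V)^p\dd x\leqslant C\|D^kg\|_p^p ,
\]
with $C$ independent of $V$. By \eqref{eq:dom} and Minkowski's inequality,
\begin{equation}\label{eq:max}
\|\mathcal M^*g\|_p\leqslant C\|D^kg\|_p .
\end{equation}

For $f\in W^{k,p}(\R^d)$, take $g_i\in C_c^\infty$ converging to $f$ in $W^{k,p}$, with all derivatives up to order $k$ converging almost everywhere. For almost every $x$, each average defining $\mathcal M^*f(x)$ is the limit of the corresponding averages for $g_i$. So $\mathcal M^*f\leqslant\liminf_i\mathcal M^*g_i$ almost everywhere, and Fatou's lemma extends \eqref{eq:max} to all of $W^{k,p}(\R^d)$.

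Finally, $\mathcal Mg_i(x,r)=O(r)$ by Taylor's theorem. Hence, almost everywhere,
\[
\limsup_{r\to0}\mathcal Mf(x,r)\leqslant\mathcal M^*(f-g_i)(x)\qquad\text{for every }i .
\]
The right side tends to zero in $L^p$ by \eqref{eq:max}. Thus \eqref{eq:goal} holds almost everywhere. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:exact}]
Necessity is Theorem~\ref{thm:lower}. For sufficiency, note that every $h\in\mathcal H_n$ satisfies
\[
\|h_n\|\leqslant\|h\|\leqslant2\|h_n\|,\qquad\beta_m(h)=\beta_m(h_n),\qquad\tau(h,\delta)\leqslant\tau(h_n,\delta/2).
\]
Assume $(\mathrm T)$, and let $x$ be a Peano point of an integrable function $f$. Fix $\delta$ with $\omega(\delta)<\infty$, fix $\lambda$, and apply Theorem~\ref{thm:main}(a). The first term is at most
\[
\|h\|^k\int|K(u)|\,|u|^k\,\omega\big(\min\{\delta,\|h\||u|\}\big)\dd u ,
\]
which is $o(\|h\|^k)$ by dominated convergence. For $|y|>\delta$ we have $\lambda+|P_xf(y)|\leqslant C_\lambda|y|^k$. So the second term is at most
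\[
C_\lambda\|h\|^k\int_{|u|>\delta/\|h\|}|u|^k|K(u)|\dd u=o(\|h\|^k).
\]
By $(\mathrm T)$ we conclude that $\limsup_nR_n^*(f,x)\leqslant C\int(|f|-\lambda)_+$, with $C$ independent of $\lambda$. Letting $\lambda\to\infty$ gives $R_n^*(f,x)\to0$, which proves (i).

For (ii) and (iii), take an open ball $\Omega'$ with closure in $\Omega$, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$. The function $(1-\chi)f$ is integrable and vanishes on $\Omega'$. By the previous paragraph, $R_n^*((1-\chi)f,x)\to0$ at every $x\in\Omega'$. The function $\chi f$ lies in $W^{k,p}(\R^d)$, and $\beta_\ell(h_n)$ is bounded. Theorem~\ref{thm:main}(b) with $m=\ell$ therefore gives $R_n^*(\chi f,x)\to0$, at every Lebesgue point under $(\mathrm L_\ell)$ and almost everywhere under $(\mathrm{AE}_\ell)$. Add the two parts, and cover $\Omega$ by countably many such balls. \qed
\end{proof}

\end{document}
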